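# Limits of state retrieval: channels without short cycles and channels that reverse orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surace and Scandi proposed to undo a noisy evolution with the map that retrieves the largest volume of states, subject to the forth-and-back evolution being detailed balanced and having non-negative spectrum. We prove two limits on what this map can achieve.

Classically, Bayes' rule is itself the unique optimum for every invertible channel whose posterior probabilities are below $1/2$ and whose transition graph has large enough girth. The required girth depends only on the largest posterior, the conditioning of the channel, and the non-uniformity of the prior and its image.

If a quantum channel on $d$ levels reverses orientation, every retrieval keeps at most a fraction $\mu_d$ of the volume left by the channel, where $-\mu_d$ is the least determinant of a quantum channel. This bound is attained. We prove that $\mu_d=4^{-d+O(\log d)}$ and that, for $d\ge200$,
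$$\mu_d=\frac{(d-1)^{2d-2}}{(2d-1)^{2d-1}},$$
with an extremal channel that is unique up to unitaries.

## 1 Introduction

A noisy evolution has no physical inverse, so undoing it requires a substitute. For a left-stochastic matrix $\Phi$ and a prior $\pi$ with image $\sigma=\Phi\pi$, the usual substitute is Bayes' rule,
$$(\tilde\Phi_B)_{xy}=\frac{\Phi_{yx}\pi_x}{\sigma_y}.\tag{1}$$
For a quantum channel it is the Petz map [2]. Surace and Scandi [1] placed both in a family of *state retrieval maps* $\tilde\Phi$ and selected the member that maximises the volume $\det(\tilde\Phi\Phi)$. In low-dimensional examples they found that it outperforms the standard choices.

Those choices have been justified in other ways. Consistency axioms single out the Petz map [3, 4], and a minimum-change principle yields it under a commutation condition [5]. It is nearly optimal for entanglement fidelity [6], and the cases of exact optimality are characterised [7, 8]. These results do not address the volume.

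Determinants of quantum channels were studied by Wolf and Cirac [9]. They showed that a channel of least determinant is indivisible, and found that the least value for a qubit is $-1/27$. In dimension $d$ they gave an example with determinant $-(d+1)^{1-d^2}$. We know of no earlier determination of the minimum for any $d>2$.

Here we ask how far volume maximisation can go. Theorem 1 shows that it gains nothing over Bayes' rule on well-conditioned classical channels with posteriors below $1/2$ and no short cycles. Theorem 2 determines the least determinant of a quantum channel, within a factor $O(d)$ in every dimension and exactly for $d\ge200$. This gives the sharp limit on the retrieval of orientation-reversing channels.

### 1.1 Rationale

Detailed balance requires every transition $x\to x'$ of $\tilde\Phi\Phi$ to be matched by a transition $x'\to x$. Bayes' rule makes the match separately through each intermediate output. A retrieval that favours some input more than Bayes' rule does must compensate through other outputs. Without short cycles, this means guessing inputs that could not have produced the observed output. Under the hypotheses of Theorem 1, these guesses cost more volume than they gain.

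The spectral requirement is motivated in [1] by the possibility of correcting the orientation at the end of the protocol. With a uniform classical prior, the sign of the determinant can be changed for free by exchanging two states. Unitary channels, however, all have determinant $+1$, so a quantum reflection must be noisy. In large dimension the cheapest one acts on only two levels. Its cost comes almost entirely from their lost coherence with the other levels.

## 2 Requirements on state retrieval

Input and output have the same finite dimension, and $\pi$ and $\sigma$ have full rank. Classically, $\mathcal J_\pi$ is the diagonal matrix with entries $\pi_x$. In the quantum case, $\mathcal J_\pi(X)=\sqrt\pi X\sqrt\pi$. Following [1], $\tilde\Phi$ is a state retrieval map if:

1. it is left-stochastic, or completely positive (CP) and trace preserving;
2. it equals $\Phi^{-1}$ when $\Phi$ is a permutation or a unitary channel;
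3. $\tilde\Phi(\sigma)=\pi$;
4. $\tilde\Phi\Phi\mathcal J_\pi$ is self-adjoint;
5. the spectrum of $\tilde\Phi\Phi$ is non-negative.

It is *optimal* if it maximises $\det(\tilde\Phi\Phi)$ under these principles. Bayes' rule and the Petz map are both given by $\mathcal J_\pi\Phi^\dagger\mathcal J_\sigma^{-1}$ and satisfy all five [1].

## 3 Classical retrieval

### 3.1 Channels without short cycles

Let $\Phi$ act on $n$ states, and put $\Gamma_B=\tilde\Phi_B\Phi$. The *transition graph* is the bipartite graph joining the input $x$ to the output $y$ when $\Phi_{yx}>0$. Its girth $g$ is the length of its shortest cycle. Let $R$ be the ratio between the largest and the smallest of the $2n$ entries of $\pi$ and $\sigma$.

**Theorem 1.** *For every $a<1/2$ there is a constant $C(a)$ with the following property. Suppose that all posterior probabilities (1) are at most $a$, and that $\eta\in(0,1]$ satisfies*
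$$g\ge C(a)\,\eta^{-1/2}\log(2R/\eta).\tag{2}$$

*(i) If all eigenvalues of $\Gamma_B$ are at least $\eta$, then Bayes' rule is the unique optimal retrieval.*

*(ii) If $a\le1/4$, then, whatever the spectrum of $\Gamma_B$, every retrieval satisfies $\det(\tilde\Phi\Phi)\le\det(\Gamma_B+\eta I)$.*

### 3.2 Reduction to a certificate

Put $\kappa=0$ in case (i) and $\kappa=\eta$ in case (ii). Let $P=\tilde\Phi_B^T$, whose rows are the posteriors, and let $A=\mathcal J_\sigma^{-1/2}\Phi\mathcal J_\pi^{1/2}$. The matrix $\Gamma_B=\mathcal J_\pi^{1/2}A^TA\mathcal J_\pi^{-1/2}$ is stochastic, so $\|A\|\le1$. Define
$$
\begin{aligned}
Z&=\mathcal J_\sigma^{-1}\Phi(\Gamma_B+\kappa I)^{-1}=\mathcal J_\sigma^{-1/2}A(A^TA+\kappa I)^{-1}\mathcal J_\pi^{-1/2},\\
G&=A(A^TA+\kappa I)^{-1}A^T .
\end{aligned}\tag{3}
$$
The next step is an instance of duality for determinant maximisation [10].

**Observation 1.** *Suppose that a real antisymmetric matrix $\Omega$ satisfies*
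$$\sigma_y\,(Z+P\Omega)_{yx}\le1\quad\text{for all }x,y.\tag{4}$$
*Then every retrieval has $\det(\tilde\Phi\Phi)\le\det(\Gamma_B+\kappa I)$, with equality only if $\tilde\Phi\Phi=\Gamma_B+\kappa I$.*

*Proof.* By principle 4, $\tilde\Phi\mathcal J_\sigma P=\tilde\Phi\Phi\mathcal J_\pi$ is symmetric, so its product with $\Omega$ is traceless. Therefore
$$\operatorname{Tr}\big[\tilde\Phi\Phi(\Gamma_B+\kappa I)^{-1}\big]=\sum_{x,y}\tilde\Phi_{xy}\,\sigma_y(Z+P\Omega)_{yx}\le\sum_{x,y}\tilde\Phi_{xy}=n.$$
By principles 4 and 5, $\mathcal J_\pi^{-1/2}\tilde\Phi\Phi\mathcal J_\pi^{1/2}$ is positive semidefinite. The matrix inside the trace is similar to its product with $(A^TA+\kappa I)^{-1}$, and hence to a positive semidefinite matrix. By the arithmetic–geometric mean inequality its determinant is at most $1$, with equality only for the identity. ∎

Appendix A constructs $\Omega$. This proves Theorem 1, since in case (i) $\Phi$ is invertible and $\tilde\Phi\Phi=\Gamma_B$ forces $\tilde\Phi=\tilde\Phi_B$.

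### 3.3 Case studies

There are $74$-regular bipartite graphs of arbitrarily large girth whose biadjacency matrix $N$ has norm at most $2\sqrt{73}$ on zero-sum vectors [11]. Choose a perfect matching $\Pi$ in such a graph, take the uniform prior, and set
$$\Phi=\tfrac13\Pi+\tfrac1{111}N .$$
This matrix is doubly stochastic, with entries at most $38/111$. On zero-sum vectors its singular values lie in $[1/6,1/2]$. For large girth, Theorem 1(i) applies with $\eta=1/36$, so no retrieval exceeds the Bayes volume $(\det\Phi)^2$. By contrast, the permutation $\Pi^T$ obeys principles 1–3 and keeps the volume $|\det\Phi|$, which is at least $2^{n-1}$ times larger.

Some restriction on the graph is needed. If $\Phi$ is invertible with positive entries and $n\ge2$, then $(1+\epsilon)\tilde\Phi_B-\epsilon\,\pi\mathbf 1^T$ is a retrieval for small $\epsilon>0$. It gains a factor $(1+\epsilon)^{n-1}$ over Bayes' rule.

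Some restriction on the posteriors is also needed. Take $\sigma$ uniform, $\pi=P^T\sigma$ and $\Phi=\mathcal J_\sigma P\mathcal J_\pi^{-1}$, with
$$P=\begin{pmatrix}1/2&1/2&0\\0&1/4&3/4\\0&0&1\end{pmatrix},\qquad S=I+\epsilon\begin{pmatrix}-1&0&1\\0&2&-2\\1&-2&1\end{pmatrix}.$$
The transition graph is a path, so it has no cycles. Yet for small $\epsilon>0$ the map $\tilde\Phi_BS$ is a retrieval, and it gains the factor $\det S=1+2\epsilon+O(\epsilon^2)$.

## 4 Quantum retrieval

Write $\mathrm{Ad}_K(X)=KXK^\dagger$, so that $\det\mathrm{Ad}_K=|\det K|^{2d}$. Let $E_{ij}=|i\rangle\langle j|$, and let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm of an operator or superoperator. A channel *reverses orientation* if its determinant is negative. Define
$$\mu_d=-\min\{\det\Psi:\ \Psi\text{ a channel on }d\text{ levels}\}.$$

### 4.1 A pulse with random phase

For $0\le p\le1$, let $M_p=\operatorname{diag}(\sqrt p,\sqrt p,1,\dots,1)$. Apply the unitary $M_p+\sqrt{1-p}\,(e^{i\varphi}E_{12}-e^{-i\varphi}E_{21})$ with $\varphi$ uniformly random. The resulting channel is
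$$\Psi_p=\mathrm{Ad}_{M_p}+(1-p)(\mathrm{Ad}_{E_{12}}+\mathrm{Ad}_{E_{21}}).$$
It is unital and self-adjoint. It multiplies $E_{11}-E_{22}$ by $2p-1$, and $E_{12}$ and $E_{21}$ by $p$. It multiplies the $4(d-2)$ matrix units with exactly one index in $\{1,2\}$ by $\sqrt p$. Its other eigenvalues are $1$. Hence
$$\det\Psi_p=(2p-1)\,p^{2d-2}.$$
This has its unique minimum $-m_d$ at $p_d=(d-1)/(2d-1)$, where
$$m_d=\frac{(d-1)^{2d-2}}{(2d-1)^{2d-1}}=\max_{t\ge1}\frac{t^2-1}{(1+t)^{2d}}>\frac{2}{ed}\,4^{-d}.\tag{5}$$
The second expression comes from setting $p=1/(1+t)$. The inequality follows from $(1-1/k)^{k-1}>1/e$ with $k=2d-1$.

### 4.2 The least determinant of a channel

**Theorem 2.** *For every $d\ge2$,*
$$m_d\le\mu_d\le e^4\,4^{-d}.$$
*For $d\ge200$ one has $\mu_d=m_d$, and the channels of least determinant are exactly the maps $\mathrm{Ad}_V\Psi_{p_d}\mathrm{Ad}_U$ with $U,V$ unitary.*

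The formula for $m_d$ also gives the qubit value $1/27$ of [9]. The proof starts from the fact that a negative eigenvalue requires noise on two levels.

**Observation 2.** *Let $T$ be CP with an eigenvalue $-t<0$. Then the two largest eigenvalues of $D=T^\dagger(I)$ satisfy $\delta_1\delta_2\ge t^2$.*

*Proof.* Take a Hermitian $X\neq0$ with $T^\dagger(X)=-tX$. By positivity $X$ is not semidefinite, so its extreme eigenvalues are $x_+>0$ and $-x_-<0$. Applying $T^\dagger$ to $-x_-I\le X\le x_+I$ gives
$$-x_+D\le tX\le x_-D.$$
For $\zeta>0$, let $X_2$ and $D_2$ be the compressions of $X$ and $D+\zeta I$ to the span of two eigenvectors for $x_+$ and $-x_-$. The matrix $tD_2^{-1/2}X_2D_2^{-1/2}$ has one eigenvalue in $(0,x_-]$ and one in $[-x_+,0)$. Taking determinants gives $t^2x_+x_-/\det D_2\le x_+x_-$. By interlacing, $t^2\le\det D_2\le(\delta_1+\zeta)(\delta_2+\zeta)$. Let $\zeta\to0$. ∎

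Now let $\det\Psi<0$. Call $M$ a *Kraus operator* of $\Psi$ if $\Psi-\mathrm{Ad}_M$ is CP. An invertible one can be factored out, as in the treatment of Kraus rank two in [9]:
$$\Psi=(\mathrm{id}+T)\,\mathrm{Ad}_M,\qquad T=\sum_k\mathrm{Ad}_{L_k}.$$
Trace preservation gives $D=T^\dagger(I)=(MM^\dagger)^{-1}-I$. With $Q=\det(I+D)=|\det M|^{-2}$, we get
$$\det\Psi=Q^{-d}\det(\mathrm{id}+T).\tag{6}$$
The non-real eigenvalues of $T$ come in conjugate pairs, so $T$ has an eigenvalue $-t<-1$. Put $s=\operatorname{Tr}D$ and $\varepsilon=s-2t$. Observation 2 gives
$$\varepsilon\ge0,\qquad Q\ge1+s+t^2=(1+t)^2+\varepsilon.\tag{7}$$
In particular $Q>4$ and $s<Q-2$.

This accounts for the factor $4^{-d}$. Appendix B completes the proof by finding a suitable $M$ and controlling the other factor in (6).

### 4.3 Quality of the retrieval

**Corollary.** *If $\Phi$ reverses orientation, then for every prior and every retrieval,*
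$$\det(\tilde\Phi\Phi)\le\mu_d\,|\det\Phi|\le\mu_d^2.\tag{8}$$
*In every dimension $d\ge2$, both bounds are attained by some channel and its Petz map. If $d\ge200$, $\pi=I/d$ and $0<p<1/2$, then $\Psi_{p_d}$ is an optimal retrieval of $\Psi_p$.*

*Proof.* Principle 5 forces $\det\tilde\Phi\le0$, which gives (8).

Let $\det\Phi=-\mu_d$. Since $\Phi$ is invertible, so is $\Phi(I)$. The adjoint of $\mathrm{Ad}_{\Phi(I)^{-1/2}}\Phi$ is a channel with determinant $-\mu_d/(\det\Phi(I))^d$, so $\det\Phi(I)\ge1$. As $\operatorname{Tr}\Phi(I)=d$, this forces $\Phi(I)=I$. For $\pi=I/d$ the Petz map is then $\Phi^\dagger$, and $\det(\Phi^\dagger\Phi)=\mu_d^2$.

Finally, $\Psi_{p_d}$ and $\Psi_p$ are unital and have a common orthonormal eigenbasis, with eigenvalues of matching signs. So $\Psi_{p_d}$ is a retrieval, and it attains the first bound in (8). ∎

For $p>1/2$ the identity is an optimal retrieval of $\Psi_p$ [1]. Thus, for $d\ge200$, the fraction of volume kept by the optimal retrieval drops from $1$ to $m_d$ as $p$ falls below $1/2$.

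## 5 Conclusions

The principles that define state retrieval place sharp limits on its performance. On the classical channels of Theorem 1(i), maximising the volume leads back to Bayes' rule, even when a permutation would keep exponentially more. For orientation-reversing quantum channels, restoring the orientation costs at least a factor $\mu_d$, and the largest retrievable volume is reached by a Petz map.

We have not proved $\mu_d=m_d$ for $3\le d\le199$, and the threshold $200$ comes from our estimates. We also do not know how far the girth condition (2) can be weakened. Both theorems concern the volume, and neither asserts optimality for the relative entropy of individual states.

## References

[1] J. Surace and M. Scandi, *State retrieval beyond Bayes' retrodiction*, Quantum 7, 990 (2023), arXiv:2201.09899.

[2] D. Petz, *Sufficiency of channels over von Neumann algebras*, Quart. J. Math. 39, 97 (1988).

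[3] A. J. Parzygnat and F. Buscemi, *Axioms for retrodiction: achieving time-reversal symmetry with a prior*, Quantum 7, 1013 (2023).

[4] J. Surace, C. Li and F. Buscemi, *Inevitability of the Petz transpose map*, arXiv:2610.40158.

[5] G. Bai, F. Buscemi and V. Scarani, *Quantum Bayes' rule and Petz transpose map from the minimum change principle*, Phys. Rev. Lett. 135, 090203 (2025).

[6] H. Barnum and E. Knill, *Reversing quantum dynamics with near-optimal quantum and classical fidelity*, J. Math. Phys. 43, 2097 (2002).

[7] R. Iten, J. M. Renes and D. Sutter, *Pretty good measures in quantum information theory*, IEEE Trans. Inf. Theory 63, 1270 (2017).

[8] B. Li, Z. Wang, G. Zheng, Y. Wong and L. Jiang, *Optimality condition for the Petz map*, arXiv:2410.23622.

[9] M. M. Wolf and J. I. Cirac, *Dividing quantum channels*, Commun. Math. Phys. 279, 147 (2008).

[10] L. Vandenberghe, S. Boyd and S.-P. Wu, *Determinant maximization with linear matrix inequality constraints*, SIAM J. Matrix Anal. Appl. 19, 499 (1998).

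[11] A. Lubotzky, R. Phillips and P. Sarnak, *Ramanujan graphs*, Combinatorica 8, 261 (1988).

[12] S. Demko, W. F. Moss and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp. 43, 491 (1984).

[13] D. E. Evans and R. Høegh-Krohn, *Spectral properties of positive maps on C\*-algebras*, J. London Math. Soc. (2) 17, 345 (1978).

## A Construction of the certificate

Let $m$ be the smallest entry of $\pi$ and $\sigma$, and set
$$\theta=\frac a{1-a}<1,\qquad\rho=\max\Big\{e^{-\sqrt\eta},\frac{1+\theta}2\Big\},\qquad L=\frac1{\eta m}.$$
Constants in $O(\cdot)$ depend only on $a$. Distances are taken in the transition graph. Fix an integer $r$ with $4r+4<g$, to be chosen at the end. A non-backtracking walk of length at most $2r+2$ is then the only shortest path between its ends.

**Decay.** We use polynomial approximation, as in [12]. The spectrum of $A^TA+\kappa I$ lies in $[\eta,2]$. Let $h_j$ be the Chebyshev polynomial of degree $j$ for this interval, normalised by $h_j(0)=1$. It satisfies $|h_j|\le2e^{-j\sqrt\eta}$ there. Hence $(1-h_j(z))/z$, a polynomial of degree less than $j$, approximates $1/z$ within $2\rho^j/\eta$.

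Substituting this polynomial for the inverse of $A^TA+\kappa I$ in (3) gives matrices that vanish at distances above $2j$. Since $\|A\|\le1$ and $\rho\ge1/2$,
$$
\begin{aligned}
|Z_{yx}|&=O(L\rho^j)&&\text{at distance}\ge2j+1,\\
|G_{yy'}|/\sigma_y&=O(L\rho^j)&&\text{at distance}\ge2j.
\end{aligned}\tag{9}
$$

**A local target.** We first specify the values $Y_{yx}$ that $Z+P\Omega$ will take at short distances. Let
$$F_{yy'}=\frac{G_{yy'}}{\sigma_y}\cdot\frac{2\sqrt{\sigma_y\sigma_{y'}}}{\sigma_y+\sigma_{y'}}.$$
Then $|F_{yy'}|\le|G_{yy'}|/\sigma_y$. Since $ZP^T=\mathcal J_\sigma^{-1/2}G\mathcal J_\sigma^{-1/2}$, we also have $F+F^T=2ZP^T$.

Define $Y_{yx}$ at distances up to $2r+1$ as follows. If $x$ is adjacent to $y$, put $Y_{yx}=F_{yy}$. Otherwise the path from $y$ to $x$ ends with three vertices $z,y',x$, and we put
$$Y_{yx}=\frac{F_{yy'}-P_{y'z}Y_{yz}}{1-P_{y'z}}.\tag{10}$$
By construction, $(YP^T)_{yy'}=F_{yy'}$ at distances up to $2r$.

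Induction on the distance gives
$$\sigma_y|Y_{yx}|\le1.\tag{11}$$
In case (i), $G=I$, so each step of (10) multiplies by a number of modulus at most $\theta$. In case (ii), $0\le G\le I$ gives $G_{yy}\in[0,1]$ and $|G_{yy'}|\le1/2$ for $y\ne y'$. The step then follows from $(1/2+a)/(1-a)\le1$.

Put $\Delta=Y-Z$ where $Y$ is defined, and let $b_j$ be the largest $|\Delta_{yx}|$ at distance $2j+1$. Equations (9) and (10), with $\rho\ge(1+\theta)/2$, give $b_j=O(L\rho^j)$. At distances up to $2r$, the matrix $\Delta P^T=F-ZP^T$ is antisymmetric.

**The multiplier.** For $j=0,\dots,r$ we define $\Omega$ on pairs of inputs at distance $2j+2$, so that $P\Omega=\Delta$ at distance $2j+1$. All other entries of $\Omega$ are zero.

For $j=0$ and neighbours $x,x'$ of $y$, put $\Omega_{xx'}=\Delta_{yx'}-\Delta_{yx}$. This works because $(\Delta P^T)_{yy}=0$.

For $j\ge1$, take outputs $y,y'$ at distance $2j$. Let $z,z'$ be their respective neighbours on the path joining them, and let $X,X'$ be the sets of their other neighbours. The blocks $X\times X'$ partition the ordered pairs of inputs at distance $2j+2$. With $\alpha=P_{yz}$ and $\alpha'=P_{y'z'}$, define
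$$u(x')=\Delta_{yx'}-\alpha\,\Omega_{zx'},\qquad v(x)=\Delta_{y'x}-\alpha'\Omega_{z'x},$$
$$\bar u=\sum_{x'\in X'}P_{y'x'}u(x'),\qquad\bar v=\sum_{x\in X}P_{yx}v(x).$$
The previous step gives $(P\Omega)_{y'z}=\Delta_{y'z}$, and therefore
$$\bar u=(\Delta P^T)_{yy'}-\alpha'\Delta_{yz'}+\alpha\Delta_{y'z}+\alpha\alpha'\Omega_{zz'}.\tag{12}$$
Exchanging $y$ and $y'$ changes the sign of the right-hand side, so $\bar v=-\bar u$. On $X\times X'$ set
$$\Omega_{xx'}=\frac{u(x')}{1-\alpha}-\frac{v(x)}{1-\alpha'}-\frac{\bar u}{(1-\alpha)(1-\alpha')}.\tag{13}$$
Because $\bar v=-\bar u$, this definition is antisymmetric and gives $\sum_{x\in X}P_{yx}\Omega_{xx'}=u(x')$. That is the required equation $(P\Omega)_{yx'}=\Delta_{yx'}$.

**Size of the multiplier.** Let $k_j$ be the largest modulus of an entry defined at step $j$, with $k_{-1}=0$. Let $o_j$ be the largest difference between two entries in the same row of one of its blocks. At step $0$, a block consists of all pairs of neighbours of an output, and $k_0,o_0\le2b_0$. By antisymmetry, $o_j$ also bounds differences within a column. Equation (13) gives
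$$o_j\le4b_j+\theta\,o_{j-1}.$$
With weights proportional to $P_{yx}P_{y'x'}$, the mean of a block is $\bar u/((1-\alpha)(1-\alpha'))$. Every entry is within $2o_j$ of this mean, so (12) gives
$$k_j\le2o_j+4b_j+8b_{j-1}+\theta^2k_{j-2}.$$
Since $\rho\ge(1+\theta)/2$, these recursions yield $o_j,k_j=O(L\rho^j)$.

At distances up to $2r+1$ we have $Z+P\Omega=Y$, so (11) gives (4). At larger distances $|(P\Omega)_{yx}|\le k_r$. By (9) and $\sigma_y\le Rm$, we then have
$$\sigma_y\,|(Z+P\Omega)_{yx}|=O(R\rho^r/\eta).$$
This is at most $1$ for some $r=O(\eta^{-1/2}\log(2R/\eta))$. Condition (2) permits that choice when $C(a)$ is large enough. ∎

## B Estimation of the determinant

The lower bound in Theorem 2 was proved in Section 4.1. Throughout this appendix, $\Psi$ is a channel with $\det\Psi<0$. Let $u$ be the maximum of $|\det M|^2$ over the compact set of its Kraus operators.

**A Kraus operator with large determinant.** Every Kraus operator satisfies $\operatorname{Tr}(I-M^\dagger M)\ge1$. This is clear if $M$ is singular. Otherwise the trace is at least $\frac{\delta_1}{1+\delta_1}+\frac{\delta_2}{1+\delta_2}$, which is at least $1$ because $\delta_1\delta_2\ge1$.

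We now refine the purity bound of [9, Theorem 7]. Take a Kraus representation with Hilbert–Schmidt orthogonal operators $K_k$. Their weights $q_k=\|K_k\|_2^2/d$ sum to $1$. The largest, $q=q_0$, is at most $1-1/d$. The others are at most $q\gamma$, where $\gamma=\min\{1,(1-q)/q\}$. In a basis where $K_0^\dagger K_0=\operatorname{diag}(c_i)$, orthogonality gives
$$\frac1d\sum_j\|\Psi(E_{ij})\|_2^2=\sum_kq_k(K_k^\dagger K_k)_{ii}\le q\,\big(c_i+\gamma(1-c_i)\big).$$
Hadamard's inequality, followed by the arithmetic–geometric mean inequality in $j$, yields
$$|\det\Psi|^{2/d}\le q^d\prod_i\big(c_i+\gamma(1-c_i)\big)\le q^d(u+\gamma).$$
The last step holds because the product is convex in $\gamma\in[0,1]$, is at most $u$ at $0$, and equals $1$ at $1$. Moreover $q^d\le1/e$ and $q^d\gamma\le q^{d-1}(1-q)\le1/(e(d-1))$. Hence
$$u\ge e\,|\det\Psi|^{2/d}-\frac1{d-1}.\tag{14}$$

**A first bound.** When $u>0$, choose $M$ attaining it and use the notation of Section 4.2, so that $Q=1/u$. For every complex $z$, the operator $(I+zL_k)M/\sqrt{1+|z|^2}$ is a Kraus operator. Maximality to first order in $z$ forces $\operatorname{Tr}L_k=0$. Consequently
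$$\operatorname{Tr}T=\sum_k|\operatorname{Tr}L_k|^2=0,\qquad\|T\|_2\le\sum_k\|L_k\|_2^2=s.$$
By Schur's inequality, the eigenvalues of $T$ satisfy $\sum|\lambda|^2\le s^2$. Using $|1+\lambda|\le\exp(\operatorname{Re}\lambda+|\lambda|^2/2)$, we get $|\det(\mathrm{id}+T)|\le e^{s^2/2}$. Equations (6) and (7) now give
$$\log\big(4^d|\det\Psi|\big)\le f(Q):=\tfrac12(Q-2)^2-d\log(Q/4).\tag{15}$$
The function $f$ is convex.

**All dimensions.** Suppose that $4^d|\det\Psi|>e^4$. In (14), use $e^{8/d}\ge1+8/d+32/d^2$ and $1/(d-1)\le1/d+2/d^2$. This gives
$$u>0.1698+0.358/d,$$
so $4<Q<5.89$. By (15), $f(Q)>4$. Hence $Q>2+\sqrt8$ and $u<0.2072$, which forces $d\ge10$. But then $f(4)=2$ and $f(5.89)<7.57-0.386\,d<4$, contradicting convexity. This proves $\mu_d\le e^44^{-d}$.

**Large dimensions.** From now on, let $d\ge200$ and $|\det\Psi|\ge m_d$. By (5) and (14),
$$u\ge\frac e{16}\Big(\frac2{ed}\Big)^{2/d}-\frac1{d-1}>\frac17,$$
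since the middle expression increases with $d$ and exceeds $0.155$ at $d=200$. Also, (5) and (15) give $f(Q)>-\log(ed/2)$. For $d\ge200$, both $f(17/4)<2.54-0.06\,d$ and $f(7)<12.5-0.55\,d$ lie below that value. Convexity and (7) therefore give
$$Q<\tfrac{17}4,\qquad s<\tfrac94,\qquad\varepsilon<\tfrac14.\tag{16}$$

**The spectrum of $T$ is nearly real.** Let $X$ be Hermitian with $\|X\|_2=1$ and eigenvalues $x_i$. In its eigenbasis put $w_{ij}=\sum_k|(L_k)_{ij}|^2$. Then $\sum_{i,j}w_{ij}=s$ and
$$\operatorname{Tr}[X\,T(X)]=\sum_{i,j}w_{ij}x_ix_j\ge-s/2.$$
Splitting an eigenvector into Hermitian and anti-Hermitian parts shows that every eigenvalue of $T$ satisfies
$$\operatorname{Re}\lambda\ge-s/2>-9/8.\tag{17}$$

Now choose $X$ with $T(X)=-tX$, and label its largest and smallest eigenvalues $x_1>0>x_2$. Then
$$\varepsilon=\sum_{i,j}w_{ij}(1+2x_ix_j),$$
and every coefficient is non-negative. Suppose that $x_ix_j<0$ and $j\notin\{1,2\}$. One of $x_1,x_2$ has the sign of $x_j$ and at least its modulus. Thus $x_i^2+2x_j^2\le1$, which gives $2|x_ix_j|\le1/\sqrt2$. The same holds with $i$ and $j$ exchanged, so
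$$w:=s-w_{12}-w_{21}\le(2+\sqrt2)\,\varepsilon\le3.42\,\varepsilon.\tag{18}$$

Both $w_{12}$ and $w_{21}$ are bounded by diagonal entries of $D$, and hence by $\delta_1$. Observation 2 gives $\delta_1(s-\delta_1)\ge t^2$, so $(2\delta_1-s)^2\le s^2-4t^2\le2s\varepsilon$. With (16) and (18),
$$|w_{12}-w_{21}|\le2\delta_1-s+w\le3.84\sqrt\varepsilon.\tag{19}$$

Let $T_0$ be obtained from $T$ by keeping only the entries $(1,2)$ and $(2,1)$ of each $L_k$. For some complex $c$ it acts by
$$E_{22}\mapsto w_{12}E_{11},\quad E_{11}\mapsto w_{21}E_{22},\quad E_{21}\mapsto cE_{12},\quad E_{12}\mapsto\bar cE_{21},$$
and it annihilates the other matrix units.

The matrix entries of $T$ are $\sum_k(L_k)_{ij}\overline{(L_k)_{i'j'}}$, with squared modulus at most $w_{ij}w_{i'j'}$. Hence $\|T-T_0\|_2^2\le s^2-(s-w)^2\le2sw$. The four positions occupied by $T_0$ are closed under transposition, and $T-T_0$ vanishes on them. Schur triangularisation therefore gives
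$$\sum_\lambda(\operatorname{Im}\lambda)^2\le\Big\|\frac{T-T^\dagger}2\Big\|_2^2\le\frac{(w_{12}-w_{21})^2}2+2sw\le23\,\varepsilon.\tag{20}$$

**The sharp bound.** For $\lambda=x+iy$ with $x\ge-9/8$, we claim that
$$|1+\lambda|\le e^{x+2y^2}.\tag{21}$$
Put $v=2x+4y^2$, so that $|1+\lambda|^2=(1+x)^2-x/2+v/4$. For fixed $v$ this is convex in $x\in[-9/8,v/2]$, so it suffices to check the endpoints. At $x=v/2$ it equals $(1+x)^2$, which is at most $e^{2x}$ for $x\ge-9/8$. At $x=-9/8$ it equals $37/64+v/4$. This is at most $e^v$, because $\min_v(e^v-v/4)=(1+\log4)/4>37/64$.

The spectral radius $r$ of a positive map on a matrix algebra is an eigenvalue [13]. For $T$ we have $r\ge t$. Remove one copy each of $-t$ and $r$ from the spectrum. Since $\operatorname{Tr}T=0$, the remaining eigenvalues sum to $t-r$. By (17), (20) and (21),
$$|\det(\mathrm{id}+T)|\le(t-1)(1+r)\,e^{t-r+46\varepsilon}\le(t^2-1)\,e^{46\varepsilon},$$
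where the last step uses that $(1+r)e^{-r}$ is decreasing. By (7) and (16), $(1+t)^2/Q\le1-\varepsilon/Q\le e^{-4\varepsilon/17}$. Substituting in (6) and using (5),
$$|\det\Psi|\le\frac{t^2-1}{(1+t)^{2d}}\;e^{-(4d/17-46)\varepsilon}\le m_d,$$
because $4d/17>46$. Hence $\mu_d=m_d$.

**The equality case.** Equality forces $\varepsilon=0$ and $1/(1+t)=p_d$. By (18) and (19), $T=T_0$ and $w_{12}=w_{21}=t$. Thus $D=t(E_{11}+E_{22})$ and
$$\det\Psi=\frac{(1-t^2)(1-|c|^2)}{(1+t)^{2d}}=-m_d\,(1-|c|^2).$$
So $c=0$ and $T=t(\mathrm{Ad}_{E_{12}}+\mathrm{Ad}_{E_{21}})$. Finally, $MM^\dagger=(I+D)^{-1}=M_{p_d}^2$, so $M=M_{p_d}U$ for a unitary $U$. Therefore $\Psi=\Psi_{p_d}\mathrm{Ad}_U$ in the eigenbasis of $X$. Conversely, composing with unitary channels does not change the determinant. ∎
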